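# An Elementary Proof of Asymptotic Normality for the Triple Changes Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The triple changes estimator of Akbari and Kiyavash passes one sample through six empirical distribution and quantile functions and averages the result. Its asymptotic normality was established through twelve lemmas. The customary shorter route to such results rests on Donsker's theorem and the functional delta method. We give a self-contained proof from three short lemmas, under the original assumptions. Since every estimated map is independent of its own argument, second moments at fixed points suffice, and no uniform control of an empirical process is needed. The proof also bounds the linearization error in finite samples. We include a short proof of identification, and correct the printed identification and variance formulas.

## 1 Introduction

Policy evaluation often proceeds by borrowing a time trend from untreated units. Difference-in-differences borrows a shift in the mean, and the triple difference design (Gruber, 1994) corrects that shift with the help of a second population. The changes-in-changes (CiC) model of Athey and Imbens (2006) instead borrows a monotone map between outcome distributions. Akbari and Kiyavash (2024), henceforth AK, combined the last two ideas in the *triple changes* estimator. It estimates the counterfactual mean by a sample average of

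$$
\hat F_1^{-1}\circ\hat F_2\circ\hat F_3^{-1}\circ\hat F_4\circ\hat F_5^{-1}\circ\hat F_6, \tag{1}
$$

where the $\hat F_j$ are empirical distribution functions (cdfs) of separate samples. Their main inferential result, Theorem 3.1, states that the estimator is $\sqrt N$-consistent and asymptotically normal. (All references to AK are to the arXiv version of February 2024.)

The difficulty is that (1) evaluates random step functions at random points. Existing arguments meet it by controlling those functions at all points simultaneously. AK do so in twelve lemmas, which call on V-statistic theory and on uniform convergence and oscillation bounds from Athey and Imbens (2006).

The shortest alternative we know is the functional delta method. It was used for CiC-type estimators by de Chaisemartin and D'Haultfœuille (2018) and Callaway, Li and Oka (2018), and for the P–P process by Beare and Kaji (2026). It can be adapted to (1), but it leaves the work to Donsker's theorem, the Hadamard differentiability of inversion and composition, and the delta method in function spaces. Recently, Chhor et al. (2026) treated the three-sample CiC estimator under much weaker conditions, using weighted empirical processes together with the beta laws of uniform spacings.

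We observe that simultaneous control is unnecessary. The argument of each map in (1) is computed from *other* samples, so after conditioning it is a constant. The contributions of this work are as follows.

- We prove Theorem 3.1 of AK from a variance calculation, Taylor's formula and Fubini's theorem. The only limit theorems used are the law of large numbers and the central limit theorem for bounded i.i.d. real variables.
- The same argument bounds the expected linearization error by a constant times $n^{-3/4}$, where $n$ is the smallest sample size.
- We reprove the identification result, Theorem 2.1 of AK. Both theorems contain misprinted formulas. We prove the corrected statements and show by example that the corrections are necessary.

The ingredients are classical. Conditioning on an independent sample is the device behind sample splitting (Schick, 1986; Chernozhukov et al., 2018). The moments of uniform spacings are textbook material (David and Nagaraja, 2003). Our use of Fubini's theorem is the standard linearization of an L-statistic (Boos, 1979). What we add is that these three suffice.

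Section 1.1 fixes the setting. Sections 2 and 3 state the identification and inference results. The proofs are given in the appendices.

### 1.1 Causal model

There are two states $S\in\{s_0,s_1\}$, two eligibility groups $D\in\{d_0,d_1\}$ and two periods $T\in\{t_0,t_1\}$. We call a triple $(s,d,t)$ a *cell*. The potential outcomes without and with treatment are $Y^0(t)$ and $Y^1(t)$, and the observed outcome is $Y(t)$. Assumptions carry the labels they have in AK.

**A5** (Consistency). $Y(t)=Y^1(t)$ in the cell $(s_1,d_1,t_1)$, and $Y(t)=Y^0(t)$ in the other seven cells.

## 2 One-dimensional Identification

**A1′–A3′** (Model, monotonicity, time invariance). In group $(s,d)$ we have $Y^0(t)=h_{s,d}(U;t)$. The function $h_{s,d}(\cdot\,;t)$ is strictly increasing, and the latent variable $U$ has the same law in both periods.

**A4′** (Overlap). The domains $\mathbb Y_0\subseteq\mathbb Y_1$ of $Y^0(t_0)$ and $Y^0(t_1)$ do not depend on the group.

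As is implicit in Eq. (5) of AK, the cdfs are taken to be continuous and invertible on these domains. Define the increasing bijections

$$
T_{s,d}:=h_{s,d}\big(h_{s,d}^{-1}(\cdot\,;t_0);t_1\big):\mathbb Y_0\to\mathbb Y_1 .
$$

**A6** (State-independent drifts). $T_{s_0,d_1}\circ T_{s_0,d_0}^{-1}=T_{s_1,d_1}\circ T_{s_1,d_0}^{-1}$.

**Theorem 2.1.** *Under A1′–A4′, A5 and A6, we have $T_{s,d}=F^{-1}_{Y(t_1)|s,d}\circ F_{Y(t_0)|s,d}$ for $(s,d)\ne(s_1,d_1)$, and*

$$
F_{Y^0(t_1)|s_1,d_1}=F_{Y(t_0)|s_1,d_1}\circ T_{s_1,d_0}^{-1}\circ T_{s_0,d_0}\circ T_{s_0,d_1}^{-1}. \tag{2}
$$

*Remark 2.2.* Eq. (7) of AK lists the last three maps in the opposite order, which is incorrect in general. Let $U$ be uniform on $[0,1]$, let $h_{s,d}(u;t_0)=u$, and take

$$
T_{s_0,d_0}(y)=y,\quad T_{s_0,d_1}(y)=y^2,\quad T_{s_1,d_0}(y)=2y-y^2,\quad T_{s_1,d_1}(y)=(2y-y^2)^2 .
$$

All the assumptions hold and the counterfactual median is $9/16$, whereas the opposite order gives $7/16$. The estimand and estimator of AK, their Eqs. (10) and (13), agree with (2) and need no change.

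## 3 Inference

We number the cells in the order in which they enter the variance formula of AK.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| cell | $s_1d_1t_1$ | $s_0d_1t_1$ | $s_0d_1t_0$ | $s_0d_0t_0$ | $s_0d_0t_1$ | $s_1d_0t_1$ | $s_1d_0t_0$ | $s_1d_1t_0$ |

Let $Y_j$ be an outcome from cell $j$, with cdf $F_j$. By Theorem 2.1, the average effect of treatment on the treated is

$$
\tau=\mathbb E[Y_0]-\theta,\qquad \theta:=\mathbb E\big[F_1^{-1}\circ F_2\circ F_3^{-1}\circ F_4\circ F_5^{-1}\circ F_6(Y_7)\big].
$$

**A9.** Each $F_j$ has a density $f_j$ on a common bounded interval $[\underline y,\overline y]$. The density is bounded above and away from zero, and has a bounded continuous derivative. The $N$ observations are independent. Each belongs to cell $j$ with probability $p_j>0$, in which case its outcome has density $f_j$.

Independence thus holds across cells as well as within them. AK use this too, when they add the eight variances.

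Let $Y_{j,1},\dots,Y_{j,N_j}$ be the outcomes in cell $j$ and $\hat F_j$ their empirical cdf. Put $\hat F_j^{-1}(u):=\inf\{y\in[\underline y,\overline y]:\hat F_j(y)\ge u\}$. The triple changes estimator is

$$
\hat\tau:=\frac1{N_0}\sum_{i=1}^{N_0}Y_{0,i}-\hat\theta,\qquad
\hat\theta:=\frac1{N_7}\sum_{i=1}^{N_7}\hat F_1^{-1}\circ\hat F_2\circ\hat F_3^{-1}\circ\hat F_4\circ\hat F_5^{-1}\circ\hat F_6(Y_{7,i}).
$$

It may be defined arbitrarily when a cell is empty.

To state the variance, we introduce the following maps on $[0,1]$:

$$
\varphi_1:=F_1^{-1},\qquad \varphi_2=\varphi_4=\varphi_6:=\mathrm{Id},\qquad \varphi_j:=F_{j-1}\circ F_j^{-1}\quad(j=3,5,7). \tag{3}
$$

Split their composition after the $j$-th map, with an empty composition read as $\mathrm{Id}$:

$$
a_j:=\varphi_1\circ\dots\circ\varphi_j,\qquad z_j:=\varphi_{j+1}\circ\dots\circ\varphi_7 . \tag{4}
$$

Finally, let $V_0:=\operatorname{Var}(Y_0)$, and for $j=1,\dots,7$ let

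$$
\psi_j(x):=\int_0^1a_j'(z_j(u))\big(\mathbb 1\{x\le z_j(u)\}-z_j(u)\big)\,du,\qquad V_j:=\int_0^1\psi_j(x)^2\,dx . \tag{5}
$$

**Theorem 3.1.** *Under A9, $\hat\tau-\tau=O_p(N^{-1/2})$, and*

$$
\sqrt N(\hat\tau-\tau)\xrightarrow{D}\mathcal N\Big(0,\ \sum_{j=0}^7\frac{V_j}{p_j}\Big).
$$

*Moreover, conditionally on any cell sizes with $n:=\min_jN_j\ge1$,*

$$
\hat\tau-\tau=\frac1{N_0}\sum_{i=1}^{N_0}\big(Y_{0,i}-\mathbb E[Y_0]\big)-\sum_{j=1}^7\frac{(-1)^j}{N_j}\sum_{i=1}^{N_j}\psi_j\big(F_j(Y_{j,i})\big)+R, \tag{6}
$$

*where $\mathbb E|R|\le Cn^{-3/4}$ and $C$ depends only on $F_1,\dots,F_7$.*

*Remark 3.2.* The $V_j$ are the variance terms of AK once two misprints are corrected; see Appendix A. By (3)–(5), $V_1=V_2$, $V_3=V_4$ and $V_5=V_6$. Chhor et al. (2026) noticed the corresponding equality for CiC.

## 4 Concluding Remarks

The limit law of the triple changes estimator follows from second moments at fixed points. The argument does not depend on the length of the chain, so it also covers CiC under the analogue of A9. It does depend on the independence of the samples. For dependent panels or uniform confidence bands, empirical process methods remain the natural tool. We have not addressed the partial identification or multivariate results of AK.

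# Appendices

Appendix A translates our variance into the notation of AK and is not used in the proofs. Appendix B proves the three lemmas, and Appendix C proves the two theorems.

## A Asymptotic Variance of $\hat\tau$

Let $m_j:=F_j^{-1}$ for odd $j$ and $m_j:=F_j$ for even $j$. AK work with $g_j=m_1\circ\dots\circ m_{j-1}$ and $r_j=m_{j+1}\circ\dots\circ m_6$. In corrected form, their variance terms are $\mathbb E[Q_j(Y_j)^2]$. Here $Q_0(y)=y-\mathbb E[Y_0]$ and $Q_7(y)=g_7(y)-\theta$. For $1\le j\le6$, $Q_j(y)=\mathbb E[q_j(y,Y_7)]$, where

$$
q_j(y,z)=\begin{cases}
\big(\mathbb 1\{F_j(y)\le r_j(z)\}-r_j(z)\big)\,\dfrac{g_j'(F_j^{-1}(r_j(z)))}{f_j(F_j^{-1}(r_j(z)))}, & j\text{ odd},\\[3mm]
\big(\mathbb 1\{y\le r_j(z)\}-F_j(r_j(z))\big)\,g_j'(F_j(r_j(z))), & j\text{ even}.
\end{cases}
$$

To compare with (5), write $Y_7=F_7^{-1}(u)$ with $u$ uniform.

- For $j=1,3,5$, we have $a_j=g_j\circ F_j^{-1}$ and $z_j(u)=r_j(Y_7)$. Hence $Q_j=\psi_j\circ F_j$.
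- For $j=2,4,6$, we have $a_j=g_j$ and $z_j(u)=F_j(r_j(Y_7))$. Again $Q_j=\psi_j\circ F_j$.
- For $j=7$, integration by parts gives $\psi_7=\theta-a_7$. Hence $Q_7=-\psi_7\circ F_7$.

Therefore $\mathbb E[Q_j(Y_j)^2]=V_j$ for every $j$.

The printed formulas differ in two ways. First, the numerators for $j=3,5$ contain $g_j'\circ f_j\circ F_j^{-1}$ where the chain rule gives $g_j'\circ F_j^{-1}$. A value of $f_j$ need not even lie in the domain of $g_j'$. Second, Eq. (57) of AK averages $Q_1^2,\dots,Q_6^2$ over cells $2,1,4,3,2,1$ instead of cells $1,\dots,6$.

The second misprint changes the answer even when the first is harmless. On $[0,1]$, take $f_1=\dots=f_4=1$ and $f_5(y)=f_6(y)=f_7(y)=\frac12+y$. Then $g_3=g_5=\mathrm{Id}$ and $Q_5(y)=Q_6(y)=\frac7{12}-y$. Thus $V_5=V_6=\frac{11}{144}$, while the printed formula gives $\frac{13}{144}$ for both. The other terms agree.

## B Preliminary Lemmas

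Let $G$ be the empirical cdf of $n$ independent uniform variables on $[0,1]$, with order statistics $U_{(1)}<\dots<U_{(n)}$. Set $U_{(0)}:=0$. The empirical quantile function is

$$
G^{-1}(u):=\inf\{x\in[0,1]:G(x)\ge u\}=U_{(\lceil nu\rceil)} .
$$

The first lemma lets us treat $G$ and $G^{-1}$ alike.

**Lemma B.1.** *Let $e$ be either $G-\mathrm{Id}$ or $G^{-1}-\mathrm{Id}$. For all $u,v\in[0,1]$,*

$$
\mathbb E\big[(e(v)-e(u))^2\big]\le\frac{|v-u|}{n}+\frac5{n^2},\qquad \mathbb E\big[e(v)^2\big]\le\frac6n .
$$

*Proof.* The second bound follows from the first with $u=0$, since $e(0)=0$ almost surely. For the first, assume $h:=v-u\ge0$. In the case of $G$, the left side is the binomial variance $h(1-h)/n$.

In the case of $G^{-1}$, the sample cuts $[0,1]$ into $n+1$ gaps. The increment $\Delta:=G^{-1}(v)-G^{-1}(u)$ is the total length of $m:=\lceil nv\rceil-\lceil nu\rceil$ specified gaps, and $|m-nh|\le1$. Now $\mathbb E[\Delta]$ is the probability that one further uniform point lands in these gaps, and $\mathbb E[\Delta^2]$ is the probability that two do. All orderings of the points are equally likely, so

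$$
\mathbb E[\Delta]=\frac m{n+1},\qquad \mathbb E[\Delta^2]=\frac m{n+1}\cdot\frac{m+1}{n+2}.
$$

Hence $\operatorname{Var}(\Delta)\le m/(n+1)^2\le(nh+1)/n^2$ and $|\mathbb E[\Delta]-h|\le2/n$. Adding the variance and the squared bias gives the claim. ∎

Call a function on a compact interval *regular* if it has a Lipschitz derivative. Compositions of regular functions are regular. We write $X=O_1(\varepsilon)$ for $\mathbb E|X|\le C\varepsilon$, and $\|X\|$ for $(\mathbb E[X^2])^{1/2}$. Constants $C$ depend only on the deterministic functions involved, and never on $u$ or on sample sizes.

**Lemma B.2.** *Let $\varphi_1:[0,1]\to\mathbb R$ and $\varphi_2,\dots,\varphi_k:[0,1]\to[0,1]$ be regular. Define $a_j$ and $z_j$ by (4), with $k$ in place of $7$. Let $A_1,\dots,A_k$ be independent, each the empirical cdf or empirical quantile function of a uniform sample of size at least $n$. Put $e_j:=A_j-\mathrm{Id}$. Then for every $u\in[0,1]$,*

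$$
\varphi_1\circ A_1\circ\dots\circ\varphi_k\circ A_k(u)=z_0(u)+\sum_{j=1}^ka_j'(z_j(u))\,e_j(z_j(u))+O_1(n^{-3/4}).
$$

*Proof.* Fix $u$ and write $z_j$ for $z_j(u)$. Set $Z_k:=u$ and $Z_{j-1}:=\varphi_j(A_j(Z_j))$, so that the left side is $Z_0$. The errors $D_j:=Z_j-z_j$ satisfy $D_k=0$ and

$$
D_{j-1}=\varphi_j\big(z_j+D_j+e_j(Z_j)\big)-\varphi_j(z_j). \tag{7}
$$

The point $Z_j$ is a function of $A_{j+1},\dots,A_k$, and is therefore independent of $e_j$. Conditioning on $Z_j$ and applying Lemma B.1 gives

$$
\|e_j(Z_j)\|^2\le\frac6n,\qquad \|e_j(Z_j)-e_j(z_j)\|^2\le\frac{\mathbb E|D_j|}{n}+\frac5{n^2}. \tag{8}
$$

Since $\varphi_j$ is Lipschitz, (7) and the first bound in (8) give $\|D_{j-1}\|\le C(\|D_j\|+n^{-1/2})$. By downward induction, $\|D_j\|\le Cn^{-1/2}$ for all $j$. The second bound in (8) then yields

$$
e_j(Z_j)=e_j(z_j)+O_1(n^{-3/4}).
$$

Now expand (7) to first order. The Taylor remainder is at most $C(D_j+e_j(Z_j))^2=O_1(n^{-1})$ in absolute value, so

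$$
D_{j-1}=\varphi_j'(z_j)\big(D_j+e_j(z_j)\big)+O_1(n^{-3/4}).
$$

Iterate this relation from $D_k=0$. The coefficient of $e_j(z_j)$ in $D_0$ is $\varphi_1'(z_1)\cdots\varphi_j'(z_j)$, which equals $a_j'(z_j)$ by the chain rule. ∎

**Lemma B.3.** *If $w:[0,1]\to\mathbb R$ is Lipschitz, then*

$$
\int_0^1w(v)\big(G^{-1}(v)-v\big)\,dv=-\int_0^1w(x)\big(G(x)-x\big)\,dx+O_1(n^{-1}).
$$

*Proof.* We have $G^{-1}(v)>x$ exactly when $v>G(x)$. Therefore

$$
G^{-1}(v)-v=\int_0^1\big(\mathbb 1\{v>G(x)\}-\mathbb 1\{v>x\}\big)\,dx .
$$

By Fubini's theorem, the left side of the lemma equals $\int_0^1\int_{G(x)}^xw(v)\,dv\,dx$. The inner integral differs from $-w(x)(G(x)-x)$ by at most $C(G(x)-x)^2$, whose expectation is $Cx(1-x)/n$. ∎

## C Proofs of the Theorems

**Proof of Theorem 2.1.** By A1′–A3′, in each group $Y^0(t_1)$ has the law of $T_{s,d}(Y^0(t_0))$. As $T_{s,d}$ is strictly increasing,

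$$
F_{Y^0(t_1)|s,d}=F_{Y^0(t_0)|s,d}\circ T_{s,d}^{-1}. \tag{9}
$$

For $(s,d)\neq(s_1,d_1)$, both cdfs are those of observed outcomes by A5, which gives the first claim. By A4′ and A6, $T_{s_1,d_1}=T_{s_0,d_1}\circ T_{s_0,d_0}^{-1}\circ T_{s_1,d_0}$. Substituting its inverse into (9) and using A5 gives (2). ∎

**Proof of Theorem 3.1.** We condition on the cell labels of the observations until the last step.

*Reduction to uniform samples.* By A9, both $F_j'=f_j$ and $(F_j^{-1})'=1/(f_j\circ F_j^{-1})$ are Lipschitz. The maps $\varphi_j$, $a_j$, $z_j$ and $z_j^{-1}$ are compositions of these cdfs and their inverses, so all are regular.

The variables $F_j(Y_{j,i})$ are independent and uniform on $[0,1]$. Let $G_j$ be their empirical cdf in cell $j$. Then $\hat F_j=G_j\circ F_j$ and $\hat F_j^{-1}=F_j^{-1}\circ G_j^{-1}$, endpoints included. Put $A_j:=G_j^{-1}$ for odd $j$ and $A_j:=G_j$ for even $j$. Since $\hat F_7^{-1}$ takes each sample value on an interval of length $1/N_7$,

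$$
\hat\theta=\int_0^1\varphi_1\circ A_1\circ\dots\circ\varphi_7\circ A_7(u)\,du,\qquad \theta=\int_0^1z_0(u)\,du .
$$

*Linearization.* Integrate Lemma B.2 over $u$, and substitute $x=z_j(u)$ in the $j$-th term. With the Lipschitz weights $w_j:=a_j'\cdot(z_j^{-1})'$, we get

$$
\begin{aligned}
\hat\theta-\theta&=\sum_{j=1}^7\int_0^1w_j(x)\big(A_j(x)-x\big)\,dx+O_1(n^{-3/4})\\
&=\sum_{j=1}^7(-1)^j\int_0^1w_j(x)\big(G_j(x)-x\big)\,dx+O_1(n^{-3/4}),
\end{aligned}
$$

where the second line applies Lemma B.3 to the odd terms. By the same substitution in (5), the $j$-th integral in the second line equals $N_j^{-1}\sum_i\psi_j(F_j(Y_{j,i}))$. This proves (6).

*Asymptotic normality.* Almost every sequence of labels satisfies $N_j/N\to p_j>0$ for all $j$. Fix such a sequence. Then $\sqrt N\,\mathbb E|R|\le C\sqrt N\,n^{-3/4}\to0$.

The eight averages in (6) are independent. Each is an average of bounded i.i.d. variables, which are centered because $\int_0^1\psi_j=0$. Their variances are $V_0,\dots,V_7$. The central limit theorem, applied to each average, gives the stated normal limit conditionally on the labels.

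This limit does not depend on the labels, so bounded convergence of the conditional characteristic functions makes it unconditional. In particular, $\hat\tau-\tau=O_p(N^{-1/2})$. ∎
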